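\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\E}{\mathcal{E}_{\mathfrak{N}}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title[Short proofs of noncommutative tail inequalities]{Short proofs of the Bennett and Hoeffding inequalities in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the Bennett and Hoeffding inequalities of Sadeghi and Moslehian for bounded, self-adjoint, successively independent random variables in a tracial probability space $(\M,\tau)$, with the same constants. The Golden--Thompson inequality is not assumed. Both results come from the elementary estimate
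\[
\frac{d^2}{ds^2}\,\tau\big(e^{h}\big)\leq\tau\big((h''+(h')^2)e^{h}\big)
\]
for a $C^2$ path $h=h(s)$ of self-adjoint elements. A logarithmic path gives the Bennett inequality. A straight line gives the Hoeffding inequality, with no need for Hoeffding's lemma. The Rosenthal type inequality of the same authors, whose right-hand side involves operator norms, follows by one integration.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(\M,\tau)$ is a noncommutative probability space: $\M$ is a von Neumann algebra and $\tau$ is a faithful normal tracial state on it. We write $\|x\|$ for the operator norm and put $\|x\|_p=\tau(|x|^p)^{1/p}$. A self-adjoint $x\in\M$ has the distribution $B\mapsto\tau(\chi_B(x))$, and $\Prob(x\geq t)$ stands for $\tau(\chi_{[t,\infty)}(x))$. Since this distribution is an ordinary probability measure on $\mathbb{R}$, for $\lambda\geq0$ and $p\geq1$ we have
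\begin{equation}\label{cheb}
\Prob(x\geq t)\leq e^{-\lambda t}\tau(e^{\lambda x}),\qquad
\|x\|_p^p=\int_0^\infty pt^{p-1}\Prob(|x|\geq t)\,dt.
\end{equation}

Fix a von Neumann subalgebra $\N\subseteq\M$. Its conditional expectation $\E$ is the positive, unital, $\tau$-preserving $\N$-bimodule map of $\M$ onto $\N$. Given von Neumann subalgebras $\N\subseteq\A_j\subseteq\M$ $(1\leq j\leq n)$, let $\M(j)$ be the one generated by $\A_1,\ldots,\A_j$, and let $\M(0)=\N$. The $\A_j$ are \emph{successively independent over} $\N$ if $\E(yx)=\E(y)\E(x)$ whenever $y\in\M(j-1)$ and $x\in\A_j$. Taking traces gives the only consequence that we need:
\begin{equation}\label{ind}
\tau(yx)=\tau\big(y\,\E(x)\big)\qquad(y\in\M(j-1),\ x\in\A_j).
\end{equation}
For $x_j\in\A_j$ we set $S_0=0$ and $S_j=x_1+\cdots+x_j$.

The classical tail bounds of Bennett \cite{BEN} and Hoeffding \cite{HOE} rest on the identity $e^{x+y}=e^xe^y$, which fails for operators. Junge and Zeng \cite{JZ} carried Bennett's bound over to $(\M,\tau)$ by using instead the Golden--Thompson inequality $\tau(e^{x+y})\leq\tau(e^xe^y)$, as Ahlswede and Winter \cite{AW} had done for random matrices. By the same method Sadeghi and Moslehian \cite{SM} obtained a Bennett inequality with a parameter $1\leq r\leq2$ and a Hoeffding inequality, and they derived a Rosenthal type inequality from the former. The later martingale bounds in \cite{SM2} and \cite{JOWZ} also depend on the Golden--Thompson inequality or on its three-operator form. This imported result carries the noncommutative difficulty. Its usual proof combines the Lie--Trotter formula with a trace inequality for powers of a product; see \cite{FT}, and \cite{RUS} for von Neumann algebras. For random matrices it can be avoided by exchangeable pairs \cite{MJCFT}, a method that uses an underlying classical probability space.

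In this paper we prove the three theorems of \cite{SM} from the following lemma, which needs only calculus and the positivity and traciality of $\tau$.

\begin{lemma}\label{key}
Let $h=h(s)$ be a norm $C^2$ function from an interval into the self-adjoint part of $\M$, and let $F(s)=\tau(e^{h(s)})$. Then
\[
F'=\tau(h'e^h)\qquad\text{and}\qquad F''\leq\tau\big((h''+(h')^2)e^h\big).
\]
\end{lemma}

\begin{proof}
Integrating the $u$-derivative of $e^{uk}e^{(1-u)h}$, where $k\in\M$, gives $e^k-e^h=\int_0^1e^{uk}(k-h)e^{(1-u)h}\,du$. Hence $(e^h)'=\int_0^1e^{uh}h'e^{(1-u)h}\,du$. It follows that $F'=\tau(h'e^h)$ and
\[
F''=\tau(h''e^h)+\int_0^1g(u)\,du,\qquad\text{where } g(u)=\tau\big(h'e^{uh}h'e^{(1-u)h}\big).
\]
Fix $s$ and put $c=hh'-h'h$, so that $c^*=h'h-hh'$. Differentiating in $u$ and using traciality, we find $g'(u)=\tau(h'e^{uh}ce^{(1-u)h})$ and
\[
g''(u)=\tau\big(c^*e^{uh}ce^{(1-u)h}\big)=\big\|e^{uh/2}ce^{(1-u)h/2}\big\|_2^2\geq0.
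\]
Thus $g$ is convex, and on $[0,1]$ it is at most $g(0)=g(1)=\tau((h')^2e^h)$.
\end{proof}

The ingredients have well-known precedents. For matrices, the bound on $\int_0^1g$ is the standard upper bound for the Duhamel two-point function, and its proof by convexity is also standard; see Dyson, Lieb and Simon \cite{DLS}. Nesterov \cite{NES} used the corresponding bound on the Hessian of $\log\operatorname{Tr}\exp$ in semidefinite optimization. The path in Section 2 is suggested by Lieb \cite{LIEB}, who proved that $A\mapsto\operatorname{Tr}\exp(H+\log A)$ is concave and obtained inequalities of Golden--Thompson type from its tangents. Section 3 is modeled on the second-derivative proof of the scalar Hoeffding lemma \cite[Lemma 2.2]{BLM}. Our contribution is the observation that, with these two paths, Lemma \ref{key} is the only trace inequality required.

\section{Bennett inequality}

The following is \cite[Theorem 2.1]{SM}. We join two consecutive partial sums by a path on which $h''+(h')^2$ vanishes. The scalar estimate and the choice of $\lambda$ are the customary ones \cite{BEN, JZ, SM}.

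\begin{theorem}[Noncommutative Bennett inequality]\label{B}
Suppose that $\A_1,\ldots,\A_n$ are successively independent over $\N$. Let $1\leq r\leq2$, $M>0$ and $b_1,\ldots,b_n\geq0$, with $b=\sum_{j=1}^nb_j^r>0$. If the self-adjoint elements $x_j\in\A_j$ satisfy
\[
\E(x_j)\leq0,\qquad\E(|x_j|^r)\leq b_j^r,\qquad\|x_j\|\leq M\qquad(1\leq j\leq n),
\]
then, with $\Phi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha$,
\[
\Prob(S_n\geq t)\leq\exp\left(-\frac{b}{M^r}\,\Phi\left(\frac{tM^{r-1}}{b}\right)\right)\qquad(t\geq0).
\]
\end{theorem}

\begin{proof}
Fix $\lambda\geq0$ and $j$, and put $w=e^{\lambda x_j}-1$ and $\kappa=(e^{\lambda M}-1-\lambda M)/M^r$. Since $x_j^k\leq M^{k-r}|x_j|^r$ for $k\geq2$, the exponential series gives $w\leq\lambda x_j+\kappa|x_j|^r$. Hence $\E(w)\leq\kappa b_j^r$.

Apply Lemma \ref{key} to
\[
h(s)=\lambda S_{j-1}+\log(1+sw)\qquad(0\leq s\leq1).
\]
The elements $1+sw\geq e^{-\lambda M}$ are all functions of $x_j$, so we may differentiate as for scalars: $h'=w(1+sw)^{-1}$ and $h''=-(h')^2$. Thus $F$ is concave, and by \eqref{ind},
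\begin{align*}
\tau(e^{\lambda S_j})=F(1)\leq F(0)+F'(0)&=\tau\big(e^{\lambda S_{j-1}}(1+\E(w))\big)\\
&\leq e^{\kappa b_j^r}\,\tau(e^{\lambda S_{j-1}}).
\end{align*}
Therefore $\tau(e^{\lambda S_n})\leq e^{\kappa b}$, and \eqref{cheb} gives $\Prob(S_n\geq t)\leq e^{\kappa b-\lambda t}$. For $\alpha=tM^{r-1}/b$ and $\lambda=M^{-1}\log(1+\alpha)$, the exponent equals $-bM^{-r}\Phi(\alpha)$.
\end{proof}

\begin{remark}
For arbitrary self-adjoint $x,y\in\M$, take $h(s)=y+\log(1+s(e^x-1))$. Then $F(1)\leq F(0)+F'(0)$ reads $\tau(e^{x+y})\leq\tau(e^xe^y)$. So the same lines prove the Golden--Thompson inequality in $\M$, without a product formula. They use Lieb's concavity only on the segment from $1$ to $e^x$. The points of this segment commute with one another, which is why Lemma \ref{key} suffices to establish it.
\end{remark}

\section{Hoeffding inequality}

We next prove \cite[Theorem 3.1]{SM}, where it is assumed in addition that $\mu\geq0$ and $a_j<b_j$. The proof given there first establishes a conditional Hoeffding lemma and then invokes the Golden--Thompson inequality. One application of Lemma \ref{key} to a straight line replaces both steps. Nothing from Section 2 is used.

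\begin{theorem}[Noncommutative Hoeffding inequality]\label{H}
Suppose that $\A_1,\ldots,\A_n$ are successively independent over $\N$. Let $\mu$, $a_j$, $b_j$ be real numbers with $D=\sum_{j=1}^n(b_j-a_j)^2>0$. If the self-adjoint elements $x_j\in\A_j$ satisfy $a_j\leq x_j\leq b_j$ and $\E(x_j)=\mu$ for $1\leq j\leq n$, then
\begin{equation}\label{hoef}
\Prob(|S_n-n\mu|\geq t)\leq2e^{-2t^2/D}\qquad(t>0).
\end{equation}
\end{theorem}

\begin{proof}
Write $T_j=S_j-j\mu$. Fix $\lambda\in\mathbb{R}$ and $j$, put $m=(a_j+b_j)/2$, and apply Lemma \ref{key} to
\[
h(s)=\lambda T_{j-1}+s(x_j-m)\qquad(s\in\mathbb{R}).
\]
Here $h''=0$ and $(h')^2\leq(b_j-a_j)^2/4$. Hence $L=\log F$ satisfies
\[
L''\leq\frac{F''}{F}\leq\frac{(b_j-a_j)^2}{4},
\]
while $L'(0)=\mu-m$ by \eqref{ind}. Since $\lambda T_j=h(\lambda)-\lambda(\mu-m)$, Taylor's theorem yields
\[
\log\tau(e^{\lambda T_j})-\log\tau(e^{\lambda T_{j-1}})=L(\lambda)-L(0)-\lambda L'(0)\leq\frac{\lambda^2(b_j-a_j)^2}{8}.
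\]
Summing over $j$, we get $\tau(e^{\lambda T_n})\leq e^{\lambda^2D/8}$. Take $\lambda=\pm4t/D$. By \eqref{cheb}, each of $\Prob(T_n\geq t)$ and $\Prob(-T_n\geq t)$ is at most $e^{-2t^2/D}$, and their sum is $\Prob(|T_n|\geq t)$.
\end{proof}

\begin{remark}
Independence entered only through $\tau(e^{\lambda T_{j-1}}x_j)=\mu\,\tau(e^{\lambda T_{j-1}})$. The proof therefore gives \eqref{hoef}, with $\mu=0$, for self-adjoint martingale differences of conditional mean zero with $a_j\leq x_j\leq b_j$. The case $a_j=-b_j$ is the Azuma inequality of \cite[Theorem 2.1]{SM2}.
\end{remark}

\section{Rosenthal inequality}

It remains to prove \cite[Theorem 4.1]{SM}. The quantity written $\|x_j^r\|$ there is the operator norm $\||x_j|^r\|=\|x_j\|^r$. We integrate a tail bound, as in \cite[Corollary 0.3]{JZ}. Starting from Theorem \ref{H} removes the truncation and the comparison of projections used in \cite{SM}.

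\begin{theorem}\label{R}
Suppose that $\A_1,\ldots,\A_n$ are successively independent over $\N$ and that $1\leq r\leq2\leq p<\infty$. If $x_j\in\A_j$ are self-adjoint and $\E(x_j)=0$, then
\[
\|S_n\|_p^p\leq C\left\{\sum_{j=1}^n\|x_j\|_p^p+\Big(\sum_{j=1}^n\|x_j\|^r\Big)^{p/r}\right\},\qquad C=2^{p/2}\,p\,\Gamma(p/2).
\]
The inequality remains true when the first sum in the braces is deleted.
\end{theorem}

\begin{proof}
We may assume that $\sigma=(\sum_{j}\|x_j\|^2)^{1/2}$ is positive. By \eqref{cheb} and Theorem \ref{H} with $b_j=-a_j=\|x_j\|$,
\[
\|S_n\|_p^p\leq2p\int_0^\infty t^{p-1}e^{-t^2/(2\sigma^2)}\,dt=C\sigma^p.
\]
Finally, $\sigma\leq(\sum_j\|x_j\|^r)^{1/r}$ because $r\leq2$.
\end{proof}

\begin{remark}
Rosenthal's classical inequality, like the commutative statement \cite[Corollary 4.2]{SM}, has moments in place of the operator norms. That form is not a special case of \cite[Theorem 4.1]{SM} and is not claimed here. For its noncommutative versions with $r=2$, see \cite[Theorem 0.4]{JZ} and \cite{JOWZ}.
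\end{remark}

\end{document}
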